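# Polynomial Composition Activations with Unbounded Weights: Depth Logarithmic in Size and Path Norm Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyReLU, a polynomial in the ReLU function, was proposed by Zhuo et al. as a more expressive replacement for ReLU. We show that it can remove almost all of the depth of a norm-bounded network. Every ReLU network on $[-1,1]^d$ with $U$ units and $\ell_1$ path norm at most $P$, whatever its depth, is uniformly $\epsilon$-approximated by a second-order PolyReLU network of **depth $O(\ln(UP/\epsilon))$ and width $U^{O(1)}$**. For targets with arbitrary Lipschitz activations, the same depth suffices with width $(UP/\epsilon)^{O(1)}$.

The first result also covers units that emit both $\mathrm{ReLU}(z)$ and $\mathrm{ReLU}(-z)$, with a path norm that counts only the heavier side. For this larger class, ReLU approximants of polylogarithmic depth and quasi-polynomial width exist if and only if all comparator circuits have Boolean circuits of polylogarithmic depth, which is an open problem. We also prove unconditionally that one quadratic neuron can save exponentially many parameters at constant uniform error on an interval. Our constructions use exact arithmetic and extremely large weights.

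## 1 Introduction

Zhuo et al. (2025) introduced polynomial composition activations and reported gains in language model pre-training. Their theory compares PolyReLU with ReLU by replacing one neuron at a time. A ReLU network becomes a PolyReLU network of the same size and depth. A normalized PolyReLU network of depth $L$ with $\alpha$-Lipschitz activations becomes a ReLU network that is larger by a factor $O(\ln^2(L\alpha^L/\epsilon))$. On classical smoothness classes, the two activations even have the same optimal approximation exponent (Yarotsky & Zhevnerchuk, 2020). These results leave open whether polynomial activations allow a computation to be organized in an essentially different way.

We show that they do. The familiar example of a function that needs many layers, the sawtooth of Telgarsky (2016), has a path norm exponential in its depth. We prove that, against PolyReLU networks of polynomial width, every example must have a large path norm. A network of polynomial size and polynomial path norm can be compressed to logarithmic depth, even if each of its activation decisions depends on the previous one. The proof turns the forward pass into a greedy assignment of agents to slots and reads the outcome from the signs of determinants.

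Our contributions are as follows.

- **Depth reduction.** A ReLU network with $U$ units and path norm at most $P$ has a PolyReLU approximant of depth $O(\ln(UP/\epsilon))$. Its width is polynomial in $U$ and independent of $P$, $\epsilon$ and the input dimension (Theorem 2). General Lipschitz activations are covered with width polynomial in $UP/\epsilon$ (Theorem 1).
- **The role of the polynomial.** For two-sided ReLU targets, defined below, even a much weaker depth reduction by ReLU networks is equivalent to a polylogarithmic depth bound for comparator circuits (Theorem 3). The advantage over ReLU in depth is therefore conditional, and the condition is also necessary at this scale.
- **An unconditional gap in size.** A univariate PolyReLU network with $O(n)$ parameters can require $\Omega(2^n/n^2)$ ReLU parameters at constant uniform error, at any depth (Theorem 4).

These are statements about expressivity. The weights are unrestricted reals, and the largest ones in Theorems 1 and 2 are doubly exponential in a power of the width. We make no claim about training or floating-point evaluation.

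Section 2 defines the networks and the path norm. Section 3 states the results, and Section 4 discusses earlier work. All proofs are in Appendix A.

## 2 Polynomial Composition Networks and the Path Norm

**PolyReLU networks.** The activation of order $r$ is
$$\mathrm{PolyReLU}(t)=a_0+\sum_{i=1}^r a_i\,\mathrm{ReLU}^i(t).$$
Our approximants are layered, fully connected networks with an affine output. Depth is the number of hidden layers, and width is the size of the largest one. We use only the activations $\mathrm{ReLU}$ and $\mathrm{ReLU}^2$.

Any single fixed PolyReLU with $a_1a_2\ne0$ works equally well, at the cost of a factor $r+1$ in width. Indeed, by Vandermonde inversion, both activations are linear combinations of the functions $\mathrm{PolyReLU}(kt)$, $k=1,\dots,r+1$.

**Target networks.** A target has units $1,\dots,U$ and computes $f(x)=z_U$ for $x\in[-1,1]^d$, where
$$z_v=b_v+w_v^\top x+\sum_{u<v}\phi_{uv}(z_u) \tag{1}$$
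and the functions $\phi_{uv}:\mathbb R\to\mathbb R$ are Lipschitz. This allows any depth, any skip connections and any elementwise Lipschitz activation. We call the target a *two-sided ReLU network* if
$$\phi_{uv}(t)=a_{uv}\,\mathrm{ReLU}(t)+c_{uv}\,\mathrm{ReLU}(-t).$$
Ordinary ReLU networks are the case $c_{uv}=0$. Leaky ReLU and absolute value networks are also included.

**Path norm.** Put $\lambda_U=1$ and, working backwards,
$$\lambda_u=\sup_{s\ne t}\ \sum_{v>u}\lambda_v\,\frac{|\phi_{uv}(s)-\phi_{uv}(t)|}{|s-t|}.$$
The *path norm* of the target is $\sum_v\lambda_v\|w_v\|_1$. It places no restriction on the biases.

For an ordinary ReLU network, this is the sum over all input-output paths of the product of the absolute weights, that is, the usual $\ell_1$ path norm (Neyshabur et al., 2015). For a two-sided network,
$$\lambda_u=\max\Big\{\sum_v\lambda_v|a_{uv}|,\ \sum_v\lambda_v|c_{uv}|\Big\}.$$
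The networks in Theorem 2 of Zhuo et al. have incoming weight vectors of $\ell_1$ norm at most one, so their path norm is at most $\alpha^L$.

**Normalization.** A unit with $\lambda_u=0$ sends only constants to units with $\lambda_v>0$, so it can be absorbed into their biases. For the remaining units, replace $z_v$ by $\lambda_vz_v$ and $\phi_{uv}(t)$ by $\lambda_v\phi_{uv}(t/\lambda_u)$. This preserves the output and the two-sided form, and it gives
$$\sum_{v>u}|\phi_{uv}(s)-\phi_{uv}(t)|\le|s-t|\qquad\text{for all }u,s,t. \tag{2}$$

Write $\Phi(z)_v=\sum_{u<v}\phi_{uv}(z_u)$. For $\beta\in\mathbb R^U$, let $Z(\beta)$ be the unique solution of the triangular system $z=\beta+\Phi(z)$. If the path norm is at most $P$, there is an affine map $x\mapsto\beta(x)$ such that
$$f(x)=Z_U(\beta(x)),\qquad\|\beta(x)-\beta(0)\|_1\le P. \tag{3}$$

Throughout, $P\ge1$ and $0<\epsilon\le1/2$. Implied constants are absolute, and $\mathrm{clip}_I$ denotes projection onto an interval $I$.

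## 3 Theoretical Analysis

### 3.1 Approximating Deep Networks by Shallow PolyReLU Networks

The quadratic neurons are needed for one purpose, which is to evaluate determinants.

**Lemma 1.** *The determinant of an $n\times n$ matrix is computed exactly by a PolyReLU network of depth $O(\ln(2n))$ and width $(2n)^{O(1)}$.*

A *greedy assignment problem* has agents $1,\dots,n$ and slots $1,\dots,m$. Each agent has a fixed ordered list of distinct slots. An input $\xi\in\{0,1\}^n$ specifies which agents are active. In increasing order, each active agent takes the first free slot on its list, if there is one. Let $o(\xi)\in\{0,1\}^m$ record which slots end up taken. Although this procedure is sequential, its outcome can be computed in logarithmic depth.

**Lemma 2.** *For every greedy assignment problem there is a PolyReLU network $\mathbb R^n\to[0,1]^m$, of depth $O(\ln(n+m))$ and width $(n+m)^{O(1)}$, that equals $o$ on $\{0,1\}^n$.*

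Condition (2) says that a unit can divide a perturbation among its successors but cannot amplify it. This has two consequences. The first is stability.

**Lemma 3.** *Under (2), $\|Z(\beta)-Z(\beta')\|_\infty\le\|\beta-\beta'\|_1$.*

The second is that, after discretization, each increment of a unit needs to be passed to only one successor. Increments can then be represented by agents, and Lemma 2 applies.

**Lemma 4.** *Assume (2), and let $\beta^0\in\mathbb R^U$, $R>0$ and $0<\eta\le1/2$. There is a PolyReLU network $G$ of depth $O(\ln(U/\eta))$ and width $(U/\eta)^{O(1)}$ such that*
$$\|G(\beta)-Z(\beta)\|_\infty\le\eta R\qquad\text{whenever }\|\beta-\beta^0\|_\infty\le R.$$

Taking $\beta^0=\beta(0)$, $R=P$ and $\eta=\epsilon/P$, and using (3), proves our first theorem.

**Theorem 1.** *Let $f$ be computed by a network (1) with Lipschitz activations, $U$ units and path norm at most $P$. There is a PolyReLU network $g$ with unrestricted real weights, depth $O(\ln(UP/\epsilon))$ and width $(UP/\epsilon)^{O(1)}$ such that*
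$$\max_{x\in[-1,1]^d}|f(x)-g(x)|\le\epsilon.$$

For example, consider the networks of depth $L$ and width $K$ in Theorem 2 of Zhuo et al. When $\alpha\le1$, they reduce to depth $O(\ln(LK/\epsilon))$ at width $(LK/\epsilon)^{O(1)}$.

For ReLU targets, the dependence of the width on $P$ and $\epsilon$ can be removed. The correction to an approximate forward pass is obtained from a forward pass of the same network with different biases, so Lemma 4 can be applied repeatedly at low accuracy. This gives our main result.

**Theorem 2.** *Let $f$ be computed by an ordinary or two-sided ReLU network of any depth, with $U$ units and path norm at most $P$. There is a PolyReLU network $g$ with unrestricted real weights and*
$$\text{depth }\ O\big(\ln(UP/\epsilon)\big),\qquad\text{width }\ (2U)^{O(1)},$$
*such that $\max_{x\in[-1,1]^d}|f(x)-g(x)|\le\epsilon$.*

Consequently, if a ReLU network cannot be approximated by PolyReLU networks of this width and depth $L$, then $UP/\epsilon\ge e^{\Omega(L)}$.

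The dependence on $\ln P$ is optimal up to a square root. The $k$-fold iterate of $t\mapsto1-2|t|$ has $k+1$ units, path norm $2^k$ and $2^k$ sign changes. A PolyReLU network of fixed order with depth $L$ and $S\ge2$ neurons has at most $2^{O(L^2+L\ln S)}$ sign changes (Telgarsky, 2016). At size $k^{O(1)}$ and error $1/2$, it therefore needs depth $\Omega(\sqrt{\ln P})$.

### 3.2 Approximating Deep Networks with Shallow ReLU Networks

We next ask whether the quadratic neurons can be omitted.

A *comparator circuit* has Boolean wires, each initialized with an input variable or a constant. A gate either negates a wire or replaces two wires $(a,b)$ by $(a\wedge b,a\vee b)$. One wire is the output. Let $D(n)$ be the least integer such that every comparator circuit with at most $n$ wires and gates in total is equivalent to a fan-in-two Boolean circuit of depth at most $D(n)$.

Comparator circuits capture stable marriage and greedy matching, and they are conjectured not to be efficiently parallelizable (Mayr & Subramanian, 1992; Cook et al., 2014). The hypothesis that $D(n)$ is not polylogarithmic is a stronger, nonuniform form of that conjecture.

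**Theorem 3.**

*(i) For each $n\ge2$ there is a two-sided ReLU network $f_n$ with at most $n$ inputs, at most $n+1$ units and path norm at most $n$, with the following property. Every ReLU network of depth $L\ge1$ with $W\ge2$ parameters that approximates $f_n$ uniformly within $1/3$ satisfies*
$$L^2\ln W=\Omega(D(n)).$$
*This holds with unrestricted real weights and skip connections.*

*(ii) The following statements are equivalent.*

- *$D(n)\le(\ln 2n)^{O(1)}$ for $n\ge2$.*
- *There is a constant $C$ such that every target in Theorem 2 has a uniform $\epsilon$-approximation by a ReLU network of depth at most $\ell^C$ and width at most $2^{\ell^C}$, where $\ell=\ln(4UP/\epsilon)$.*

By Theorem 2, each $f_n$ has a PolyReLU approximant of polynomial size and depth $O(\ln n)$. If $D(n)\ge n^{\Omega(1)}$, then ReLU approximants of polylogarithmic depth need $\exp(n^{\Omega(1)})$ parameters. This conditional gap occurs at constant error, for $n$-Lipschitz functions on the cube.

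The networks $f_n$ use both sides of their units. We do not know whether ordinary ReLU targets of polynomial path norm are equally hard.

### 3.3 Approximating PolyReLU with ReLU Networks of Any Depth

For targets with very sharp transitions, an exponential gap in size holds without any complexity hypothesis. We prove it in one dimension, where decision boundaries have no curvature and ReLU networks can reproduce any finite set of sign changes.

Let $\tau(t)=2\,\mathrm{ReLU}(t)-4\,\mathrm{ReLU}(t-\tfrac12)$, and define
$$h_{n,\Lambda}(x)=\mathrm{clip}_{[-1,1]}\Big(\Lambda\big(2\tau^{\circ n}(x^2)-1\big)\Big),\qquad x\in[0,1].$$
This is a PolyReLU network with $O(n)$ parameters and a single quadratic neuron.

**Theorem 4.** *For every $n\ge2$ there is a number $\Lambda_n$ such that, for $\Lambda\ge\Lambda_n$, every ReLU network $f$ with $\max_{[0,1]}|f-h_{n,\Lambda}|<1$ has $\Omega(2^n/n^2)$ parameters. This holds for any feedforward architecture and any real weights.*

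Thus no polynomial simulation of PolyReLU by ReLU in the uniform norm can be independent of the weights. The number $\Lambda_n$ is necessarily enormous, since $O(n+\ln\Lambda)$ ReLU parameters suffice by the squaring network of Yarotsky (2017).

## 4 Related Work

**Polynomial activations** represent polynomials exactly, which saves logarithmic factors in standard approximation schemes (Li et al., 2019; Zhuo et al., 2025). Yarotsky & Zhevnerchuk (2020) showed that piecewise polynomial activations do not improve the optimal exponent on Hölder classes. Doron-Arad & Mossel (2026) distinguish polynomial from ReLU activations by the bit complexity of training. Our results concern the depth and size needed to represent a given function.

**Norms and depth.** Path norms are used to control generalization (Neyshabur et al., 2015), to sparsify networks (Barron & Klusowski, 2018) and to define function spaces (E & Wojtowytsch, 2020). The sparsification arguments retain the original depth. Vardi et al. (2022) trade width for depth at polynomial cost, which is the direction opposite to ours. Vardi et al. (2021) show that depth separations for well-behaved functions would imply circuit lower bounds. Theorem 3 gives an equivalence of this kind.

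For arithmetic circuits, the depth reduction of Valiant et al. (1983) is efficient when the degree is polynomial. Replacing each ReLU by a polynomial generally produces degree exponential in the depth, so it does not yield Theorem 2. We know of no earlier reduction of depth to the logarithm of size and path norm at polynomial width.

**The ingredients of the proofs** have the following sources.

- Lemma 1 is the algorithm of Csanky (1976).
- Isolating a matching as the dominant term of a determinant is the idea of Mulmuley et al. (1987). We use lexicographic weights, whose bit length is free in our model.
- The connection between comparator circuits and greedy matching, and the use of two rails for negation, come from Mayr & Subramanian (1992) and Cook et al. (2014). Moore & Machta (2000) study a related process of particles filling sites.
- The refinement in Theorem 2 is in the spirit of scaling algorithms for flows (Edmonds & Karp, 1972).
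- The path expansion in Theorem 3 follows Maass (1997).
- Theorem 4 adapts the method of lower bounds through algebraic numbers (Strassen, 1974; Heintz & Sieveking, 1980).

## 5 Conclusions

With unrestricted weights and polynomial width, the depth that a PolyReLU network needs to imitate a ReLU network is at most logarithmic in its size, its path norm and the inverse accuracy. For two-sided targets, ReLU networks cannot match this unless comparator circuits have polylogarithmic depth. It remains open whether the path norm can be replaced by a product of spectral norms.

## A Omitted Proofs

Values are carried across layers by the identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. Clipping takes two ReLU neurons. We write $[E]$ for the truth value of a condition $E$.

### A.1 Proof of Lemma 1

We have $t^2=\mathrm{ReLU}^2(t)+\mathrm{ReLU}^2(-t)$ and $4st=(s+t)^2-(s-t)^2$. Hence one hidden layer of width $O(n^3)$ multiplies two $n\times n$ matrices. Doubling the number of known powers at each layer computes $X,X^2,\dots,X^n$ in depth $O(\ln(2n))$ and width $O(n^4)$.

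Put $p_i=\operatorname{tr}X^i$, and let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues of $X$. Then $e_0=1$ and $e_n=\det X$. Newton's identities state that
$$e_k=\frac1k\sum_{i=1}^k(-1)^{i-1}p_i\,e_{k-i}.$$
They have the form $e=e^{(0)}+Ne$, where $e^{(0)}=(1,0,\dots,0)^\top$ and $N$ is strictly lower triangular with entries linear in the $p_i$. Therefore $e=(I+N+\dots+N^n)e^{(0)}$. A second computation of matrix powers gives $e_n$. ∎

### A.2 Proof of Lemma 2

Give agent $i$ an additional private slot $m+i$. It takes this slot if it is inactive or finds all slots on its list occupied. Let $\rho_{is}$ be the position of slot $s$ on the list of agent $i$, and put $\rho_{i,m+i}=m+1$. Set
$$B=m+2,\qquad\omega_{is}=\rho_{is}B^{n-i},\qquad q=\tfrac14 .$$
Define an $n\times(m+n)$ matrix, affine in $\xi$, by
$$A_{is}=\begin{cases}\xi_i\,q^{\omega_{is}}&\text{if }s\le m\text{ is on the list of }i,\\ q^{\omega_{is}}&\text{if }s=m+i,\\0&\text{otherwise.}\end{cases}$$

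Fix $\xi\in\{0,1\}^n$. Call an injective map $\pi$ from agents to slots *feasible* if $A_{i\pi(i)}\ne0$ for all $i$. Its weight $\omega(\pi)=\sum_i\omega_{i\pi(i)}$ is the integer with base-$B$ digits $\rho_{1\pi(1)},\dots,\rho_{n\pi(n)}$. So distinct feasible maps have distinct weights, all less than $B^n$.

Any feasible assignment of an initial segment of the agents can be completed with private slots. The greedy assignment $\pi^*$ therefore has the lexicographically smallest digit string, and hence the least weight $\omega^*$. It follows that
$$\sum_{\pi\ne\pi^*}q^{\omega(\pi)}\le q^{\omega^*}(q+q^2+\cdots)=\tfrac13q^{\omega^*}.$$

For a set $T$ of $n$ columns, $\det A_T$ is a signed sum of $q^{\omega(\pi)}$ over the feasible maps with image $T$. Writing $T^*$ for the image of $\pi^*$, we obtain
$$(\det A_{T^*})^2\ge\tfrac49q^{2\omega^*},\qquad\sum_{T\ne T^*}(\det A_T)^2\le\tfrac19q^{2\omega^*}.$$

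Let $\Sigma_s$ be the diagonal matrix with $-1$ in position $s$ and $1$ elsewhere. By the Cauchy–Binet formula,
$$\Delta_s:=\det(A\Sigma_sA^\top)=\sum_T(-1)^{[s\in T]}(\det A_T)^2 .$$
Thus $\Delta_s$ is negative exactly when $s\in T^*$, and $|\Delta_s|\ge\frac13q^{2B^n}$. Consequently
$$o_s(\xi)=\mathrm{clip}_{[0,1]}\big(-3q^{-2B^n}\Delta_s\big).$$

One layer computes the matrices $A\Sigma_sA^\top$, Lemma 1 computes their determinants in parallel, and one more layer clips. The outputs lie in $[0,1]$ for every real $\xi$. ∎

### A.3 Proof of Lemma 3

Let $z=Z(\beta)$, $z'=Z(\beta')$ and $e_v=|z_v-z'_v|$. Then
$$e_v\le|\beta_v-\beta'_v|+\sum_{u<v}|\phi_{uv}(z_u)-\phi_{uv}(z'_u)|.$$
Summing over $v\le k$ and applying (2) gives
$$\sum_{v\le k}e_v\le\|\beta-\beta'\|_1+\sum_{u<k}e_u .$$
Hence $e_k\le\|\beta-\beta'\|_1$. ∎

### A.4 Proof of Lemma 4

It suffices to approximate $Z_U$. Each $Z_v$ is the last coordinate of the subnetwork on units $1,\dots,v$, which also satisfies (2), and the resulting networks can run in parallel.

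Put $M=\lceil3U^2/\eta\rceil$, $\delta=R/M$ and $z^0=Z(\beta^0)$. Replace $\beta$ by $(\beta-\beta^0)/\delta$, replace $z$ by $(z-z^0)/\delta$, and replace $\phi_{uv}(t)$ by
$$\big(\phi_{uv}(z_u^0+\delta t)-\phi_{uv}(z_u^0)\big)/\delta .$$
Condition (2) is preserved, and now $\phi_{uv}(0)=0$. It is enough to achieve error $3U^2$ for $\beta\in[-M,M]^U$. By Lemma 3, $|Z_v(\beta)|\le Q:=UM$ on this cube.

**Part 1: an integer network.** For each $u$, write $\phi_u=(\phi_{uv})_{v>u}$. We construct an integer-vector-valued function $\hat\phi_u$ on $\mathbb Z$ with
$$\hat\phi_u(0)=0,\qquad\|\hat\phi_u(k)-\hat\phi_u(k-1)\|_1\le1,\qquad\|\hat\phi_u(k)-\phi_u(k)\|_1\le U. \tag{4}$$

Proceed outwards from $0$. Suppose $\hat\phi_u(k)$ is defined and $k'=k\pm1$ is the next argument. By (2), the vector $\phi_u(k')-\hat\phi_u(k)$ has $\ell_1$ norm at most $U+1$.

- If one of its coordinates has absolute value at least $1$, obtain $\hat\phi_u(k')$ by moving that coordinate of $\hat\phi_u(k)$ one step towards $\phi_u(k')$. This reduces the norm by exactly $1$.
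- Otherwise the norm is already at most $U$, and we put $\hat\phi_u(k')=\hat\phi_u(k)$.

This proves (4).

For an integer vector $\beta\in[-M,M]^U$, let $\hat z$ solve $\hat z_v=\beta_v+\sum_{u<v}\hat\phi_{uv}(\hat z_u)$. The functions $\hat\phi_{uv}$ satisfy (2) on the integers, so the proof of Lemma 3 gives $|\hat z_v|\le Q$. By (4), we also have $\hat z=Z(\beta+r)$ for some $r$ with $\|r\|_1\le U^2$. Therefore
$$|\hat z_U-Z_U(\beta)|\le U^2. \tag{5}$$

**Part 2: signals and votes.** Telescoping gives
$$\beta_v=-M+\sum_{-M<k\le M}[\beta_v\ge k],$$
$$\hat\phi_{uv}(\hat z_u)=\hat\phi_{uv}(-Q)+\sum_{-Q<k\le Q}\big(\hat\phi_{uv}(k)-\hat\phi_{uv}(k-1)\big)[\hat z_u\ge k].$$
So $\hat z_v$ is a constant plus a sum of Boolean quantities with coefficients $\pm1$. We call these quantities the *signals with destination $v$*, and let $n_v\le2M+2QU$ be their number. By the middle inequality in (4), **each signal $[\hat z_u\ge k]$ has at most one destination**.

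A signal votes *up* if it is true and has coefficient $+1$, or is false and has coefficient $-1$. Otherwise it votes *down*. If $j_v$ is the number of up votes at $v$, then
$$\hat z_v=\kappa_v+j_v \tag{6}$$
for an integer $\kappa_v$ that does not depend on $\beta$.

Thus $[\hat z_u\ge k]=[j_u\ge j]$ with $j=k-\kappa_u$. Call this signal *internal* if $1\le j\le n_u$. All other signals are constants or have the form $[\beta_v\ge k]$, and we call them *external*.

**Part 3: a greedy assignment problem.** Give each unit $v$ two queues, $v^+$ and $v^-$, each consisting of $n_v$ ordered slots.

For each signal with destination $v$, create a true-agent and a false-agent. The *target* of an agent is $v^+$ if its truth value would make the signal vote up, and $v^-$ otherwise. The lists are as follows.

- An agent of an external signal lists the slots of its target in order. It is active exactly when the signal has its truth value.
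- Both agents of an internal signal $[j_u\ge j]$ are always active. Each lists a *test slot* first, followed by the slots of its target in order. The true-agent tests slot $j$ of $u^+$. The false-agent tests slot $n_u+1-j$ of $u^-$.

No slot is tested by two agents, because each signal has at most one destination. Process the agents in increasing order of destination.

We claim that, immediately after the agents with destination $v$ have been processed, the occupied slots in $v^+$ and $v^-$ are exactly the first $j_v$ and the first $n_v-j_v$, respectively.

Assume this for all $u<v$. The queues of $v$ are empty when its agents begin, since their slots are listed only by agents with destination at least $v$.

Consider an internal signal $[j_u\ge j]$ with destination $v$. Its two test slots have not changed since the agents with destination $u$ finished, because no other later agent lists them. By induction, the test slot of the true-agent is occupied if and only if $j_u\ge j$. The test slot of the false-agent is occupied if and only if $n_u-j_u\ge n_u+1-j$, that is, $j_u<j$. So the agent with the correct truth value proceeds to its target, and the other agent takes its test slot.

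For an external signal, only the agent with the correct truth value is active. Hence exactly $j_v$ agents enter $v^+$ and exactly $n_v-j_v$ enter $v^-$. They fill initial segments, which proves the claim.

No agent tests the queues of the last unit. By (6), $\hat z_U$ therefore equals $\kappa_U$ plus the final number of occupied slots in $U^+$. There are $(UM)^{O(1)}$ agents and slots, and the activity vector is an affine function of the bits $[\beta_v\ge k]$.

Applying Lemma 2 and clipping the result gives a network $H$ of depth $O(\ln(UM))$ and width $(UM)^{O(1)}$. It returns $\hat z_U$ when given these bits, and its output lies in $[-Q,Q]$ for every real input.

**Part 4: real inputs.** Let $\beta\in[-M,M]^U$ and $J=2Q$. For $i=0,\dots,J-1$, let $\beta^{(i)}$ be the integer vector with coordinates $\lfloor\beta_v+i/J\rfloor\in[-M,M]$. Feed a separate copy of $H$ with the numbers
$$\mathrm{clip}_{[0,1]}\big(1+J(\beta_v+i/J-k)\big).$$
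Such a number equals $[\beta^{(i)}_v\ge k]$ unless $\beta_v+i/J\in(k-1/J,k)$. For each $v$, this exception occurs for at most one $i$. So all but at most $U$ copies receive the correct bits.

By (5) and Lemma 3, a copy with the correct bits returns a value within $U^2+U$ of $Z_U(\beta)$. Every other copy is within $2Q$ of it. The average of the $J$ outputs has error at most
$$U^2+U+\frac{2QU}{J}\le3U^2 .$$
The depth is $O(\ln(U/\eta))$ and the width is $(U/\eta)^{O(1)}$. ∎

### A.5 Proof of Theorem 2

Normalize the target as in Section 2, and write $\beta=\beta(x)$ and $z=Z(\beta)$. Suppose that we have computed a vector $y$ with $\|y-z\|_\infty\le R$, where $R$ does not depend on $x$. We show how to reduce this bound to $R/(2U)$.

Let $c=\mathrm{clip}_{[-R,R]}(y)$, coordinatewise, and put $t=z-y+c$. We claim that
$$\Phi(z)-\Phi(y)=\Phi(t)-\Phi(c). \tag{7}$$
It suffices to check the contribution of each unit $u$.

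- If $|y_u|\le R$, then $c_u=y_u$ and $t_u=z_u$.
- If $y_u>R$, then $y_u,z_u,c_u,t_u$ are all nonnegative. Each $\phi_{uv}$ is linear on $[0,\infty)$, and $z_u-y_u=t_u-c_u$.
- If $y_u<-R$, the same argument applies on $(-\infty,0]$.

From (7) and $z-\Phi(z)=\beta$ we obtain
$$t-\Phi(t)=\beta-\big(y-\Phi(y)\big)+\big(c-\Phi(c)\big)=:\gamma .$$
Thus $t=Z(\gamma)$. The vector $\gamma$ is computed exactly from $\beta$ and $y$ by a ReLU network of constant depth and width $O(U)$.

We have $\|t\|_\infty\le2R$. Since $\Phi(0)=0$, condition (2) gives $\|\Phi(t)\|_1\le\|t\|_1\le2UR$. Hence $\|\gamma\|_\infty\le4UR$.

Apply Lemma 4 with center $0$, radius $4UR$ and $\eta=1/(8U^2)$. The resulting network $G$ has depth $O(\ln(2U))$ and width $(2U)^{O(1)}$. The new estimate $y'=y-c+G(\gamma)$ satisfies
$$\|y'-z\|_\infty=\|G(\gamma)-Z(\gamma)\|_\infty\le\frac{R}{2U}.$$

Start with the constant vector $y=Z(\beta(0))$. By (3) and Lemma 3, we may take $R=P$. After
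$$\left\lceil\frac{\ln(P/\epsilon)}{\ln(2U)}\right\rceil$$
rounds, the last coordinate of $y$ is within $\epsilon$ of $f(x)$.

Each round has depth $O(\ln(2U))$, so the total depth is $O(\ln(UP/\epsilon))$. Carrying $\beta$, $y$ and $c$ adds $O(U)$ to the width. ∎

### A.6 Proof of Theorem 3

We use two classical facts. A linear threshold function of $N\ge2$ bits has an equivalent representation with integer weights of $O(N\ln N)$ bits (Muroga, 1971). Also, $N$ integers of $N^{O(1)}$ bits can be added and compared by a fan-in-two circuit of depth $O(\ln N)$ (Wegener, 1987). Together they show that every real-weighted threshold function of $N$ bits has depth $O(\ln N)$.

**Part (i).** Choose a comparator circuit of size at most $n$ that requires Boolean depth $D(n)$. Replace each negation by $t\mapsto1-t$. Replace each comparator with inputs $a,b$ by a unit $z=a+b-1$. On Boolean values,
$$a\wedge b=\mathrm{ReLU}(z),\qquad a\vee b=1-\mathrm{ReLU}(-z).$$
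Add one output unit, and call the result $f_n$. Each side of each unit is used at most once, with coefficient $\pm1$. Hence every $\lambda_u\le1$, and the path norm is at most the number of wires.

Suppose a ReLU network of depth $L$ with $W$ parameters approximates $f_n$ within $1/3$. Comparing its output with $1/2$ computes the comparator circuit on Boolean inputs.

Call a neuron *on* if its pre-activation is positive. Expand each pre-activation as a sum over the paths that reach it from an input or a bias. There are $W^{O(L)}$ such paths. Each contributes a real constant times a conjunction of at most $L+1$ bits, namely its input bit and the on-bits of its earlier neurons.

Thus every on-bit, and the final comparison, is a threshold function of $W^{O(L)}$ short conjunctions of earlier bits. Each layer costs Boolean depth $O(L\ln W)$, and so $D(n)=O(L^2\ln W)$.

**Part (ii).** If the second statement holds, apply it to $f_n$ with $\epsilon=1/3$. Both $L$ and $\ln W$ are then polylogarithmic in $n$, and part (i) gives the first statement.

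Conversely, consider the integer network in Part 2 of Section A.4. For each unit $v$, sort its $n_v$ votes with $O(n_v^2)$ comparators. The sorted wires carry the bits $[j_v\ge j]$. Each is passed, possibly negated, to at most one later unit. Therefore each bit $[j_U\ge j]$ is computed from the external signals by a comparator circuit of size $n'=(UP/\epsilon)^{O(1)}$.

Replace each of these circuits by a Boolean circuit of depth at most $D(n')$, which has $2^{O(D(n'))}$ gates. Implement the gates with ReLU neurons, sum the outputs, add $\kappa_U$ and clip. This gives a ReLU version of $H$. The rest of the proof of Theorem 1 uses only ReLU neurons. If $D$ is polylogarithmic, the resulting depth and width are as required. ∎

### A.7 Proof of Theorem 4

The function $2\tau^{\circ n}(x^2)-1$ changes sign exactly at the points $\sqrt{k/2^{n+1}}$, where $k$ is odd and $0<k<2^{n+1}$. Let $p_1,\dots,p_m$ be the odd primes below $2^{n+1}$, and put $x_j=\sqrt{p_j/2^{n+1}}$. Chebyshev's estimate gives $m=\Omega(2^n/n)$.

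The $2^m$ products $\prod_{j\in I}x_j$ are nonzero rational multiples of square roots of distinct squarefree integers. Such square roots are linearly independent over $\mathbb Q$ (Besicovitch, 1940). So no nonzero multilinear polynomial with rational coefficients vanishes at $(x_1,\dots,x_m)$.

Fix a ReLU architecture with a vector $\theta$ of $W$ weights and biases, and suppose that $(m+1)^W<2^m$. Under a fixed activation pattern, the network equals $A(\theta)x+B(\theta)$. Here $A$ and $B$ are integer polynomials of degree at most one in each parameter, because a path uses each parameter at most once.

Choose any $m$ activation patterns, with polynomials $A_j,B_j$. The $2^m$ products
$$\prod_{j\in I}(-B_j)\prod_{j\notin I}A_j,\qquad I\subseteq\{1,\dots,m\},$$
lie in a rational vector space of dimension $(m+1)^W$, so they are linearly dependent. Hence there is a nonzero multilinear polynomial $F$ with rational coefficients such that
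$$F\Big(-\frac{B_1(\theta)}{A_1(\theta)},\dots,-\frac{B_m(\theta)}{A_m(\theta)}\Big)=0 \tag{8}$$
whenever all $A_j(\theta)\ne0$.

There are finitely many architectures with $(m+1)^W<2^m$, and finitely many choices of patterns for each. Fix one $F$ for every choice. None vanishes at $(x_1,\dots,x_m)$, so there is a $\delta>0$ such that none vanishes on the box $\prod_j[x_j-\delta,x_j+\delta]$. Decrease $\delta$ so that each of these intervals lies in $[0,1]$ and contains only one zero of $2\tau^{\circ n}(x^2)-1$.

For all sufficiently large $\Lambda$, the function $h_{n,\Lambda}$ takes the values $1$ and $-1$ at the two ends of each interval. If $\max|f-h_{n,\Lambda}|<1$, then $f$ changes sign in each interval.

Let $y_j$ be the first zero of $f$ in the $j$-th interval. Immediately to the left of $y_j$, the activation pattern is constant and the slope of $f$ is nonzero. For this pattern, $y_j=-B_j(\theta)/A_j(\theta)$. If $(m+1)^W<2^m$, then (8) contradicts the choice of $\delta$. We conclude that
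$$W\ge\frac{m}{\log_2(m+1)}=\Omega\Big(\frac{2^n}{n^2}\Big).\qquad∎$$
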